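# The Exponent of Learning Read-Once DNF over Maximum-Entropy Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and Schain (2001) showed that read-once DNF can be learned with statistical queries in time $n^{O(\alpha e^{3\alpha})}$ over pairwise maximum-entropy distributions whose parameters are $\alpha$-bounded. We show that this doubly exponential dependence on $\alpha$ is inherent. The tolerance that is necessary and sufficient for learning with polynomially many statistical queries is $n^{-(1+o(1))\alpha e^{3\alpha}}$, where $o(1)$ vanishes as the constant $\alpha$ grows. The exponent is the largest ratio between the logarithms of two conditional probabilities of one literal. Our algorithm attains it without any bound on the biases of the attributes.

If Learning with Errors with polynomial modulus is $2^{d^c}$-hard in dimension $d$ for some $c>1/2$, then every polynomial-time learner needs $n^{(1-o(1))\alpha e^{3\alpha}}$ examples. This is tight within a factor $2+o(1)$ in the exponent. Under the same assumption, and for large constant $\alpha$, learning general $s$-term DNF over these distributions takes time $s^{\Omega(e^{3\alpha})}$ even with membership queries.

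**Keywords:** PAC learning, maximum entropy, Ising models, statistical queries, lower bounds

## 1. Introduction

Read-once DNF is a convenient class for measuring what dependence between attributes costs a learner. Over arbitrary distributions it is as hard to learn as general DNF (Kearns, Li, & Valiant, 1994). Over product distributions it is learnable in a fixed polynomial time, however biased the attributes are (Schapire, 1994). All of its difficulty therefore comes from dependence.

Mansour and Schain (2001) studied the ground between these extremes. They considered the distributions of maximum entropy subject to constraints on single attributes and on pairs, that is, Ising models. They assumed that both the interactions and the bias of each attribute are bounded by a constant $\alpha$, and learned read-once DNF in time $(n/\epsilon)^{O(\alpha e^{3\alpha})}$. They described the bound as a technical restriction, and left the role of $\alpha$ for future research.

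Assumptions of this kind have since become standard. They underlie learning with local queries (Awasthi, Feldman, & Kanade, 2013) and the learning of juntas over Markov random fields (Chandrasekaran & Klivans, 2025). Constant-depth circuits have been learned under high-temperature conditions (Chandrasekaran et al., 2026; Feng et al., 2026).

For the task of learning the distribution itself, a doubly exponential bound (Bresler, 2015) turned out to be avoidable, and time $e^{O(\alpha)}\mathrm{poly}(n)$ is enough (Vuffray et al., 2016; Klivans & Meka, 2017). One could hope for the same improvement when learning concepts. The usual reduction from general DNF does not rule it out. That reduction needs exact copies of a variable, whereas in a bounded model two variables disagree with probability $e^{-O(\alpha)}$.

We show that there is no such improvement, and we determine the exponent. Let $\alpha$ bound the interactions and let $b$ bound the biases. Define

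$$\rho(\alpha,b)=\frac{\ln(1+e^{2\alpha-b})}{\ln(1+e^{-2\alpha-b})}.$$

Let $\kappa(\alpha,b)$ be the infimum of the exponents $\kappa$ for which polynomially many statistical queries of tolerance $n^{-\kappa}$ suffice, when the learner is given the distribution. For every $\alpha>1$ we prove, with no unproven assumption, that

$$\rho(\alpha m,b)-1\ \le\ \kappa(\alpha,b)\ \le\ \rho(\alpha,b)+4,$$

where $m$ is the positive solution of $m=\tanh(\alpha m)$. The ratio of the two bounds tends to $1$ exponentially fast in $\alpha$. In the setting of Mansour and Schain, where $b=\alpha$, the exponent is $(1+o(1))\alpha e^{3\alpha}$. With arbitrary biases it is $(1+o(1))e^{4\alpha}$. Thus their bound on the biases is not needed for efficient learning with statistical queries, and their bound on the interactions is.

The lower bound extends to all polynomial-time algorithms under a subexponential form of the Learning with Errors (LWE) assumption, stated in Section 7.1. It is then a bound on the number of examples. With unlimited computation $O(n\log n)$ examples suffice, while a polynomial-time learner needs $n^{\Theta(\rho(\alpha,b))}$ of them when $\alpha$ is a large constant. Gaps of this type were first shown for purpose-built concept classes (Decatur, Goldreich, & Ron, 1999; Servedio, 2000).

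The same assumption limits learning with membership queries. Jackson (1997) learns DNF with such queries in polynomial time over the uniform distribution. We show that any extension to $\alpha$-bounded distributions must have exponent $\Omega(e^{3\alpha})$.

Our algorithm follows the plan of Mansour and Schain: find the literals by their influence, group them into terms, and discard harmful terms. The change is that the analysis measures a term by its probability and never by its length.

The lower bound is the main contribution. We store the wires of a circuit in the phases of large groups of variables, and give each wire many noisy copies. Consider a conjunction of copies that holds with probability about $1/n$ when all its wires are true. It holds with probability about $n^{-\rho}$ when all its wires are false, but a single false wire changes its probability much less. So we need a hard function whose DNF has a gap: on every input, each term is either true or has almost all its literals false. The Merlin–Arthur protocol of Aaronson and Wigderson (2009) for the inner product supplies such a function.

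Several of the ingredients are known. Abboud, Rubinstein, and Williams (2017) used that protocol to create gaps in fine-grained complexity. Encoding bits by phases is the method of Sly (2010). We use the complete-graph gadget, as do Galanis, Kalavasis, and Kandiros (2024). Circuits were encoded in Markov random fields by Bogdanov, Mossel, and Vadhan (2008), and Risteski and Vuong (2026) use phase gadgets to show that learning to sample is hard. Lattice-based hardness of learning goes back to Klivans and Sherstov (2009), and Vardi (2026) derives hardness of learning DNF from subexponential LWE. To our knowledge, no earlier lower bound for read-once DNF over bounded models has an exponent that grows with $\alpha$.

Our results have two main limitations. For algorithms that see examples, the upper and lower exponents differ by a factor of about two. Also, the hard distributions have interaction graphs of large degree.

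Section 2 fixes the notation. Section 3 introduces the parameter that governs the exponent, and Section 4 gives the algorithm. Section 5 constructs the hard distributions. The lower bound for statistical queries is proved in Section 6, and the bounds for general algorithms in Section 7.

## 2. Model and notation

### 2.1. Read-once DNF

The domain is $\{0,1\}^n$. We identify literals, terms and formulas with their $0/1$ values, and with the events that they equal $1$. A DNF is *read-once* if no variable occurs twice in it, and *monotone* if it has no negations. We write $\mathbf x_{i\leftarrow c}$ for $\mathbf x$ with $x_i$ set to $c$. For a literal $\ell$, the function $f_{\ell\leftarrow c}$ is $f$ with the variable of $\ell$ fixed so that $\ell=c$.

### 2.2. Bounded MEM distributions

A distribution of full support that maximizes entropy subject to pairwise constraints, called an MEM distribution, has the form

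$$D(\mathbf x)\propto e^{-\mathbf x^t\mathbf M\mathbf x-\mathbf w^t\mathbf x}$$

with $\mathbf M$ symmetric. Let $\mathbf M_i$ be the $i$th row of $\mathbf M$. We call $D$ *$(\alpha,b)$-bounded* if

$$|\mathbf M_i\mathbf x|\le\alpha\quad\text{and}\quad|w_i|\le b\qquad\text{for all } i \text{ and all } \mathbf x\in\{0,1\}^n.$$

We allow $b=\infty$. The $\alpha$-bounded distributions of Mansour and Schain (2001) are the $(\alpha,\alpha)$-bounded ones.

In terms of the spins $\sigma_i=2x_i-1$, the exponent is $\sum_{i<l}J_{il}\sigma_i\sigma_l+\sum_ih_i\sigma_i$ plus a constant, where

$$M_{il}=-2J_{il}\quad(i\ne l),\qquad M_{ii}+w_i=2\sum_{l\ne i}J_{il}-2h_i.\tag{1}$$

The *width* of the model is $\max_i\big(|h_i|+\sum_{l\ne i}|J_{il}|\big)$.

### 2.3. Learning models

The learner always receives $\mathbf M$ and $\mathbf w$.¹ For a target $g$, it must output with probability at least $2/3$ a hypothesis $h$ whose error $Pr_D(h\ne g)$ is less than $\epsilon$.

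In the PAC model (Valiant, 1984) the learner draws examples $(\mathbf x,g(\mathbf x))$ with $\mathbf x\sim D$. With *membership queries* it may also evaluate $g$ at points of its choice. A polynomial-time learner may output any hypothesis that can be evaluated in polynomial time.

In the statistical query model (Kearns, 1998) the learner submits functions $\phi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. For each it receives a number within the *tolerance* $\tau$ of $E_D[\phi(\mathbf x,g(\mathbf x))]$.

We define $\kappa(\alpha,b)$ as the infimum of the numbers $\kappa$ with the following property. For every fixed $\epsilon$ and all large $n$, read-once DNF can be learned over all $(\alpha,b)$-bounded distributions with polynomially many queries of tolerance $n^{-\kappa}$.

## 3. The dependence ratio

Let $D$ be any distribution of full support. For a literal $\ell$, let $p_\ell(\mathbf x)$ be the conditional probability that $\ell=1$ given all the other variables. Let $p_\ell^-$ and $p_\ell^+$ be its minimum and maximum over $\mathbf x$. The *dependence ratio* of $D$ is

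$$\rho(D)=\max_\ell\frac{\ln p_\ell^-}{\ln p_\ell^+}.$$

It is at least $1$, with equality exactly for product distributions. The next lemma shows that it limits how far conditioning can suppress a term, whatever the length of the term.

**Lemma 1.** *Let $\rho\ge\rho(D)$.*

1) *If $T$ is a term and $F$ is a nonempty event that depends only on variables outside $T$, then $Pr_D(T\mid F)\ge Pr_D(T)^\rho$.*
2) *For every literal $\ell$ and every $\mathbf x$, we have $1-p_\ell(\mathbf x)\ge Pr_D(\ell=0)/\rho$.*

**Proof:** The probability of $\ell$, given an event that does not involve its variable, is an average of values of $p_\ell$. It therefore lies in $[p_\ell^-,p_\ell^+]$. By the chain rule,

$$Pr_D(T\mid F)\ge\prod_{\ell\in T}p_\ell^-\ge\Big(\prod_{\ell\in T}p_\ell^+\Big)^\rho\ge Pr_D(T)^\rho.$$

For the second part, $Pr_D(\ell=0)\le1-p_\ell^-\le1-(p_\ell^+)^\rho\le\rho(1-p_\ell^+)$. □

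**Lemma 2.** *The function $\rho(\alpha,b)$ is nondecreasing in $b$, with limit $\rho(\alpha,\infty)=e^{4\alpha}$. Every $(\alpha,b)$-bounded $D$ satisfies $\rho(D)\le\rho(\alpha,b)$. Moreover, $\rho(\alpha',b)\ge e^{-4(\alpha-\alpha')}\rho(\alpha,b)$ for $0\le\alpha'\le\alpha$.*

**Proof:** Let $f(y)=\ln(1+e^{4\alpha}(e^y-1))$. Then $\rho(\alpha,b)=f(y)/y$ at $y=\ln(1+e^{-2\alpha-b})$. On $[0,\infty)$ the function $f$ is concave, with $f(0)=0$ and $f'(0)=e^{4\alpha}$. This proves the first statement, for all real $b$.

The conditional log-odds of $x_i=1$ are

$$-w_i-\mathbf M_i\mathbf x_{i\leftarrow0}-\mathbf M_i\mathbf x_{i\leftarrow1}.$$

So the log-odds of any literal stay in an interval $[b'-2\alpha,\,b'+2\alpha]$ with $b'=\pm w_i\le b$. The ratio for that literal is at most $\rho(\alpha,b')\le\rho(\alpha,b)$.

The last statement holds because $t\mapsto\ln\ln(1+e^t)$ is $1$-Lipschitz. □

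## 4. Learning read-once DNF

### 4.1. Measuring influence

Let $g$ be the target read-once DNF, and let $\rho\ge\rho(D)$. For literals $\ell,\ell'$ on different variables, define

$$I(\ell)=E_D[(\ell-p_\ell)\,g],\qquad I(\ell\mid\ell')=E_D[(\ell-p_\ell)(1-\ell')\,g].$$

These are variants of the decorrelated influences of Mansour and Schain. Each is a single query with values in $[-1,1]$, however large the biases are.

**Lemma 3.** *If $\ell$ does not occur in $g$, then $I(\ell)\le0$. If $\ell$ and $\ell'$ occur in the same term, then $I(\ell\mid\ell')=0$. If $\ell$ occurs in the term $T$, then*

$$I(\ell)\ge\frac{Pr_D(\ell=0)}{\rho}\,Pr_D(T)^\rho\,Pr_D(g=0).$$

*If in addition $\ell'$ occurs in another term, then $I(\ell\mid\ell')$ is at least this bound times $Pr_D(\ell'=0)/\rho$.*

**Proof:** Conditioning on the other variables gives, for any $f$,

$$E_D[(\ell-p_\ell)f]=E_D[p_\ell(1-p_\ell)(f_{\ell\leftarrow1}-f_{\ell\leftarrow0})]=E_D[\ell\,(1-p_\ell)(f_{\ell\leftarrow1}-f_{\ell\leftarrow0})].$$

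The first two statements follow at once.

Let $\ell\in T$, and let $F$ be the event that all terms other than $T$ are false. The identity gives $I(\ell)=E_D[(1-p_\ell)\mathbf 1_{T\cap F}]$. Since $Pr_D(F)\ge Pr_D(g=0)$, Lemma 1 gives the bound.

Now let $\ell'$ occur in $T'\ne T$. The same formula holds for $I(\ell\mid\ell')$ with $F$ replaced by $\{\ell'=0\}\cap F'$, where $F'$ says that all terms other than $T$ and $T'$ are false. The event $F'$ does not involve the variable of $\ell'$. By Lemma 1, $\{\ell'=0\}\cap F'$ has probability at least $Pr_D(g=0)Pr_D(\ell'=0)/\rho$. □

### 4.2. The algorithm

The algorithm appears in figure 1. It uses

$$\nu=\frac{\epsilon}{10n^2},\qquad\Gamma=\frac\epsilon2\Big(\frac{\epsilon}{4n}\Big)^{\rho}\Big(\frac\nu\rho\Big)^2,$$

and makes every estimate with tolerance $\Gamma/4$. Note that $\Gamma/4\le\min(\nu,\epsilon/8)$.

> **LearnReadOnce**$(\epsilon,\rho)$
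>
> 1. IF the estimate of $Pr_D(g=0)$ is at most $3\epsilon/4$, RETURN the constant $1$.
> 2. Let $\mathcal L$ be the set of literals whose estimate of $Pr_D(\ell=0)$ is at least $2\nu$.
> 3. Let $\mathcal S$ be the set of $\ell\in\mathcal L$ whose estimate of $I(\ell)$ exceeds $\Gamma/2$.
> 4. Join $\ell,\ell'\in\mathcal S$ if the estimates of $I(\ell\mid\ell')$ and $I(\ell'\mid\ell)$ are both at most $\Gamma/2$.
> 5. Form the conjunction $H$ of each connected component. Keep $H$ if the estimate of $Pr_D(H=1,\,g=0)$ is at most $4n\nu$.
> 6. RETURN the disjunction of the kept terms.

*Figure 1.* Learning read-once DNF over a distribution with dependence ratio at most $\rho$.

**Theorem 4.** *Let $\rho\ge\rho(D)$, and suppose that the functions $p_\ell$ can be evaluated in polynomial time. Then* **LearnReadOnce** *makes $O(n^2)$ queries of tolerance $\Gamma/4$, uses polynomial time, and returns a read-once DNF with error less than $\epsilon$.*

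**Proof:** If the algorithm stops in step 1, the error is less than $\epsilon$. Otherwise $Pr_D(g=0)\ge\epsilon/2$. A literal in $\mathcal L$ is false with probability at least $\nu$, and a literal outside $\mathcal L$ is false with probability at most $3\nu$. By Lemma 3, every literal of $\mathcal S$ occurs in $g$.

Call a term $T$ of $g$ *heavy* if $Pr_D(T)\ge\epsilon/(4n)$. For a heavy $T$, the set $T\cap\mathcal L$ is nonempty, since otherwise $Pr_D(g=0)\le3n\nu<\epsilon/2$.

By Lemma 3, every $\ell\in T\cap\mathcal L$ has $I(\ell)\ge\Gamma$, so it belongs to $\mathcal S$. For any other $\ell'\in\mathcal S$ we have $I(\ell\mid\ell')=0$ if $\ell'\in T$, and $I(\ell\mid\ell')\ge\Gamma$ if not. Hence $T\cap\mathcal L$ is a connected component. Its conjunction differs from $T$ with probability at most $3n\nu$, so it is kept.

The hypothesis therefore misses a positive example only if a term that is not heavy is satisfied. This has probability at most $\epsilon/4$. There are at most $n$ kept terms, and each accepts a negative example with probability at most $5n\nu$. Together they contribute at most $\epsilon/2$. Finally, the components are disjoint, so the hypothesis is read-once. □

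The queries can be asked in two rounds, and each round can be answered from one sample of size $O(\Gamma^{-2}\log n)$. With Lemma 2 we obtain the following.

**Corollary 5.** *For all $\alpha$ and all $b\in[0,\infty]$, we have $\kappa(\alpha,b)\le\rho(\alpha,b)+4$. For fixed $\alpha$ and $\epsilon$, read-once DNF is PAC-learnable over $(\alpha,b)$-bounded distributions in polynomial time from $O(n^{2\rho(\alpha,b)+8}\log n)$ examples.*

## 5. Hard MEM distributions

Fix a constant $\alpha_0>1$. In this section

$$\alpha_0\le\alpha\le\ln\ln n,\qquad0\le b\le\ln\ln n,$$

and asymptotic notation refers to $n\to\infty$, uniformly in $\alpha$ and $b$.

For $\beta>1$, let $m(\beta)$ be the positive solution of $\mu=\tanh(\beta\mu)$. Put $m=m(\alpha)$ and

$$a_1=\ln(1+e^{-2\alpha m-b}),\qquad a_0=\ln(1+e^{2\alpha m-b}),\qquad\rho_*=\frac{a_0}{a_1}=\rho(\alpha m,b).$$

We use the scale

$$\Xi=\exp\big(\ln n/\sqrt{\ln\ln n}\big),$$

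which is $n^{o(1)}$ but exceeds every power of $\ln n$. A quantity is *negligible* if it is at most $\exp(-\Xi^{\Omega(1)})$. Since $\rho_*\le\ln^4n$, a negligible quantity is $o(n^{-\rho_*})$.

### 5.1. Simulating a circuit

We store a bit in the sign of the average of many spins. The following is the usual concentration bound for the Curie–Weiss model, with explicit constants.

**Lemma 6.** *Let $\beta>1$ and $m_*=m(\beta)$. Draw $N$ spins with probability proportional to $e^{\beta N\mu^2/2}$, where $\mu$ is their average. Then, for every $\zeta>0$,*

$$Pr\big(\big||\mu|-m_*\big|>\zeta\big)\le(N+1)e^{-Nm_*^2\zeta^2/12}.$$

**Proof:** Let $\psi(\mu)=\beta\mu^2/2+H((1+\mu)/2)$, where $H$ is the binary entropy in natural units. The configurations with average $\mu$ have total weight at most $e^{N\psi(\mu)}$. The sum of all weights is at least $e^{N\psi(m_*)}$, by Jensen's inequality applied with independent spins of mean $m_*$.

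Let $A(\mu)=\tanh^{-1}(\mu)/\mu=1+\mu^2/3+\mu^4/5+\cdots$. Then $A(m_*)=\beta$ and $\psi'(\mu)=\mu(A(m_*)-A(\mu))$. For $\mu>0$ this derivative has the sign of $m_*-\mu$, and its absolute value is at least $\mu|m_*^2-\mu^2|/3$. Integrating, and using that $\psi$ is even, we get

$$\psi(m_*)-\psi(\mu)\ge\frac{(\mu^2-m_*^2)^2}{12}\ge\frac{m_*^2(|\mu|-m_*)^2}{12}.$$

Summing over the $N+1$ values of $\mu$ proves the lemma. □

Our circuits consist of NOT gates and AND gates with two distinct inputs. A *wire* is an input or the output of a gate.

**Lemma 7.** *Given a circuit with $r$ inputs and $S=\Xi^{o(1)}$ wires, one can construct in polynomial time an $(\alpha,b)$-bounded distribution $D$ on $\{0,1\}^n$, of width at most $\alpha+b/2$, with the following structure. Each wire has its own* pool *of $C=\lfloor n\Xi^{-3}\rfloor$ variables. There are an event $\mathcal G$ and a polynomial-time map $\mathbf u:\mathcal G\to\{0,1\}^r$, both depending only on variables outside the pools. Let $\tilde D$ be $D$ conditioned on $\mathcal G$. Then:*

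1) *The probability that $\mathcal G$ fails is negligible.*
2) *$\tilde D$ can be sampled in polynomial time, and under $\tilde D$ no value of $\mathbf u$ has probability more than $e^22^{-r}$.*
3) *Under $\tilde D$, the pool variables are independent given the other variables. If a wire has value $c$ on input $\mathbf u$, then each variable in its pool equals $1$ with conditional probability $\exp(-a_c(1+O(\alpha/\Xi)))$.*

**Proof:** Let $N$ be the largest even integer not exceeding $n/(2S)$. Put

$$\beta=\alpha-1/\Xi,\qquad m_*=m(\beta),\qquad\Lambda=\Xi^{1/2}.$$

The number $m_*$ is bounded away from zero. Since $A'(\mu)\ge2\mu/3$, we have $m_*=m-O(1/\Xi)$.

*The distribution.* Give each wire $j$ three groups of spins:

- a *register* of $N$ spins, with average $\mu_j$;
- a pool of $C$ spins, with sum $U_j$;
- a *mirror* of $C$ spins, with sum $U_j'$.

The remaining variables are uniform and independent.

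Assign to a gate $y_3=y_1\wedge y_2$ the polynomial $y_1y_2-2y_3(y_1+y_2)+3y_3$. Assign to a gate $y_2=\neg y_1$ the polynomial $2y_1y_2-y_1-y_2+1$. Let $Q$ be the sum of these polynomials over the gates. On $\{0,1\}^S$, the value of $Q$ is $0$ at correct computations and at least $1$ elsewhere. With $y_j=(1+\mu_j/m_*)/2$, define

$$D\propto\exp\Big(\sum_j\Big[\frac{\beta N}2\mu_j^2+\Big(\frac b2+\alpha\mu_j\Big)U_j+\Big(\frac b2-\alpha\mu_j\Big)U_j'\Big]-\Lambda Q(\mathbf y)\Big).$$

The exponent is quadratic in the spins. To pass to $\{0,1\}^n$, represent half the spins of each register as $1-2x_i$, and every other spin as $2x_i-1$.

*Boundedness.* We use (1). A variable in a pool or mirror has field $b/2$. It has $N/2$ couplings equal to $\alpha/N$ and $N/2$ equal to $-\alpha/N$. Take $w_i=-b$ and $M_{ii}=0$. The positive entries of $\mathbf M_i$ then sum to $\alpha$, and the negative entries to $-\alpha$.

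A register variable has, within its register, $N/2-1$ couplings equal to $\beta/N$ and $N/2$ equal to $-\beta/N$. Its other couplings and its field have total absolute value

$$O((\alpha C+\Lambda S)/N)\le\Xi^{-3+o(1)}.$$

Take $w_i=0$, so that $|M_{ii}|\le\Xi^{-3+o(1)}$. The entries of $\mathbf M_i$ of either sign then have total absolute value at most $\beta+\Xi^{-3+o(1)}\le\alpha$. The same count gives the bound on the width.

*Part 1.* Summing over the pools and mirrors leaves on the registers the weight

$$e^{-\Lambda Q(\mathbf y)}\prod_je^{\beta N\mu_j^2/2}\big[4\cosh(b/2+\alpha\mu_j)\cosh(b/2-\alpha\mu_j)\big]^C.\tag{2}$$

This differs from the weight of $S$ independent copies of the model in Lemma 6 by a factor whose logarithm has absolute value

$$O(SC(\alpha+b)+\Lambda S)\le n\Xi^{-3+o(1)}.$$

Let $\mathcal G_0$ be the event that $||\mu_j|-m_*|\le1/\Xi$ for all $j$. With $\zeta=1/\Xi$, the exponent in Lemma 6 has magnitude $n\Xi^{-2-o(1)}$, which is much larger. Hence $\mathcal G_0$ fails with negligible probability.

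On $\mathcal G_0$, let $\bar y_j$ be $1$ if $\mu_j>0$ and $0$ otherwise. Then

$$\Lambda|Q(\mathbf y)-Q(\bar{\mathbf y})|=O(\Lambda S/\Xi)\le1.$$

Because of the mirrors, the $j$th factor of the product in (2) is even in $\mu_j$. So without the factor $e^{-\Lambda Q}$, all $2^S$ patterns $\bar{\mathbf y}$ have the same total weight within $\mathcal G_0$. That factor lies in $[e^{-1},e]$ if $\bar{\mathbf y}$ is a correct computation, and is at most $e^{1-\Lambda}$ otherwise.

Let $\mathcal G$ be the event that $\mathcal G_0$ holds and $\bar{\mathbf y}$ is a correct computation. Let $\mathbf u$ be the input part of $\bar{\mathbf y}$. Given $\mathcal G_0$, the event $\mathcal G$ fails with probability at most $2^Se^{2-\Lambda}$, which is negligible.

*Part 2.* The bound $e^22^{-r}$ follows from the same comparison of weights. To sample, choose $\mathbf u$ uniformly and compute $\bar{\mathbf y}$. Draw each $\mu_j$ from the values within $1/\Xi$ of $(2\bar y_j-1)m_*$. The weight of a value is its factor in (2) times the number of register configurations with that average. Accept with probability $e^{-\Lambda Q(\mathbf y)-1}\in[e^{-2},1]$, and otherwise start again. After acceptance, fill each register uniformly subject to its average, and draw the other variables from their conditional product distribution.

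*Part 3.* Given the registers, all other variables are independent. A variable in pool $j$ equals $1$ with probability $\exp(-\ln(1+e^{-b-2\alpha\mu_j}))$. On $\mathcal G$ we have $\mu_j=(2\bar y_j-1)m+O(1/\Xi)$. The claim follows since $\ln\ln(1+e^t)$ is $1$-Lipschitz. □

### 5.2. A DNF with a gap

Set

$$k=\Big\lfloor\frac{\ln n}{(\ln\ln n)^2}\Big\rfloor,\qquad p=\Big\lfloor\frac{\ln n}{\ln\ln n}\Big\rfloor,\qquad d=k^2.$$

Let $q$ be a prime with $p<q\le(\ln n)^{O(1)}$. Then $k=o(p)$ and $q^k=\Xi^{o(1)}$. For $c\in\mathbb F_q$, let $\chi(c)=1$ if the representative of $c$ in $(-q/2,q/2)$ has absolute value more than $q/4$, and let $\chi(c)=0$ otherwise.

We now write the protocol of Aaronson and Wigderson (2009) as a DNF for $\mathbf a\mapsto\chi(\langle\mathbf a,\mathbf v\rangle)$, where $\mathbf a,\mathbf v\in\mathbb F_q^d$.

View a vector in $\mathbb F_q^d$ as the values at $1,\dots,k$ of $k$ polynomials of degree less than $k$. Let $\mathbf a(z)\in\mathbb F_q^k$ list the values at $z$ of the polynomials of $\mathbf a$. For $z\in\{1,\dots,p\}$, $\xi\in\mathbb F_q^k$ and $c\in\mathbb F_q$, define the *feature*

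$$Y_{z,\xi,c}(\mathbf a)=1\iff\langle\mathbf a(z),\xi\rangle=c.$$

The set of features does not depend on $\mathbf v$.

A *witness* is a polynomial $P$ of degree at most $2k-2$ with $\chi(P(1)+\dots+P(k))=1$. Given $\mathbf v$, the *checks* of $P$ are the $p$ features $Y_{z,\mathbf v(z),P(z)}$. There are at most $\Xi^{o(1)}$ features and witnesses.

**Lemma 8.** *If $\chi(\langle\mathbf a,\mathbf v\rangle)=1$, then some witness has all its checks true at $\mathbf a$. Otherwise every witness has fewer than $2k$ true checks.*

**Proof:** The polynomial $P_0(z)=\langle\mathbf a(z),\mathbf v(z)\rangle$ has degree at most $2k-2$, and $\sum_{z=1}^kP_0(z)=\langle\mathbf a,\mathbf v\rangle$. The check of $P$ at $z$ is true exactly when $P(z)=P_0(z)$. In the first case $P_0$ is itself a witness. In the second case every witness differs from $P_0$, so it agrees with $P_0$ at no more than $2k-2$ points. □

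### 5.3. The read-once formula

Let $\Phi:\{0,1\}^r\to\mathbb F_q^d$ be computed by a circuit of size $(\ln n)^{O(1)}$. Extend this circuit so that every feature of $\Phi(\mathbf u)$ has its own wire. The result has $\Xi^{o(1)}$ wires. Let $D_\Phi$ and $\tilde D_\Phi$ be the distributions that Lemma 7 gives for it.

**Theorem 9.** *For every $\mathbf v\in\mathbb F_q^d$ there is a monotone read-once DNF $g_{\mathbf v}$ such that the labeled examples*

$$(\mathbf x,g_{\mathbf v}(\mathbf x)),\ \ \mathbf x\sim D_\Phi,\qquad\text{and}\qquad\big(\mathbf x,\chi(\langle\Phi(\mathbf u(\mathbf x)),\mathbf v\rangle)\big),\ \ \mathbf x\sim\tilde D_\Phi,$$

*are within total variation distance $\delta_n=n^{1-(1-o(1))\rho_*}$.*

**Proof:** Put

$$t=\Big\lfloor\frac{\ln(n\Xi^{-5})}{pa_1}\Big\rfloor,\qquad R=\lceil n\Xi^{-4}\rceil.$$

We have $\frac12(\ln n)^{-3}\le a_1\le\ln2$. Hence $t\to\infty$, $t\le(\ln n)^{O(1)}$, and $tpa_1=(1-o(1))\ln n$.

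For each witness, $g_{\mathbf v}$ has $R$ terms. Each of them is the conjunction of $t$ variables from the pool of each of the $p$ checks. A pool has to supply at most $q^{2k}Rt\le n\Xi^{-4+o(1)}\le C$ variables. So we can use new variables every time, and the formula is read-once.

Draw $\mathbf x\sim\tilde D_\Phi$ and condition on the variables outside the pools. This fixes $\mathbf a=\Phi(\mathbf u)$. By part 3 of Lemma 7, the terms are now independent.

Suppose that $\chi(\langle\mathbf a,\mathbf v\rangle)=1$. By Lemma 8 some witness has all its checks true. Each of its $R$ terms holds with probability

$$\exp\big(-tpa_1(1+O(\alpha/\Xi))\big)\ge\frac{\Xi^5}{2n}.$$

So $g_{\mathbf v}=0$ with probability at most $e^{-\Xi/2}$.

Suppose that $\chi(\langle\mathbf a,\mathbf v\rangle)=0$. By Lemma 8 every term contains at least $t(p-2k)$ variables from pools of false wires. It holds with probability at most

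$$\exp\big(-t(p-2k)a_0(1-o(1))\big)=n^{-(1-o(1))a_0/a_1}.$$

There are at most $n$ terms, so $g_{\mathbf v}=1$ with probability at most $n^{1-(1-o(1))\rho_*}$.

Finally, the distance between $D_\Phi$ and $\tilde D_\Phi$ is negligible. □

## 6. The lower bound for statistical queries

Recall that $d=(\ln n)^{2-o(1)}$, so $2^d$ is superpolynomial in $n$. We combine Theorem 9 with the second-moment argument of Kearns (1998) and Blum et al. (1994).

**Theorem 10.** *For $\alpha$ and $b$ as in Section 5, there is an $(\alpha,b)$-bounded distribution $D$ with the following property. Consider any algorithm that makes at most $\tau^22^{d/2}$ statistical queries of tolerance $\tau\ge4\delta_n$. For some monotone read-once DNF and some valid answers to the queries, its hypothesis has error at least $1/2-o(1)$ with probability $1-o(1)$.*

**Proof:** Let $\Phi$ be the inclusion of $\{0,1\}^d$ in $\mathbb F_q^d$, and let $D=D_\Phi$. Let $\pi=1/2+O(1/q)$ be the fraction of $\mathbb F_q$ on which $\chi=1$. Write a query as $\phi(\mathbf x,y)=\phi_0(\mathbf x)+y\phi_1(\mathbf x)$, where $|\phi_1|\le2$. We answer it with

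$$E_{\tilde D}[\phi_0+\pi\phi_1],$$

which does not depend on the target. By Theorem 9, the true expectation for the target $g_{\mathbf v}$ differs from this answer by at most $2\delta_n+|X_{\mathbf v}|$, where

$$X_{\mathbf v}=E_{\tilde D}\big[\phi_1(\mathbf x)\big(\chi(\langle\mathbf u(\mathbf x),\mathbf v\rangle)-\pi\big)\big].$$

Choose $\mathbf v$ uniformly. Two distinct nonzero $0/1$ vectors are linearly independent over $\mathbb F_q$, so their inner products with $\mathbf v$ are independent and uniform. Expand $X_{\mathbf v}^2$ using two independent draws from $\tilde D$. Part 2 of Lemma 7 gives

$$E_{\mathbf v}[X_{\mathbf v}^2]\le4\,Pr(\mathbf u=0\text{ or }\mathbf u'=0\text{ or }\mathbf u=\mathbf u')\le12e^22^{-d}\le100\cdot2^{-d}.$$

The answer is therefore invalid for at most a fraction $400\cdot2^{-d}/\tau^2$ of the vectors $\mathbf v$.

Fix the random bits of the algorithm. Our answers then determine all its queries and its hypothesis $h$. They are all valid, except for a fraction $400\cdot2^{-d/2}$ of the $\mathbf v$. (For those $\mathbf v$, the oracle replaces each invalid answer by the true value.)

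Apply the same second-moment bound to the indicator of $h(\mathbf x)\ne y$. For all but $o(1)$ of the $\mathbf v$, the error of $h$ is at least

$$\min(\pi,1-\pi)-2\delta_n-2^{-d/4}.$$

Here $\delta_n=o(1)$, because $\rho_*$ is bounded away from $1$. Averaging over the random bits yields the required $\mathbf v$. □

Together with Corollary 5, this determines the exponent.

**Theorem 11.** *For every constant $\alpha>1$ and every $b\in[0,\infty]$,*

$$\rho(\alpha\,m(\alpha),b)-1\ \le\ \kappa(\alpha,b)\ \le\ \rho(\alpha,b)+4.$$

*As $\alpha\to\infty$, we have $\kappa(\alpha,b)=(1+O(\alpha e^{-2\alpha}))\,\rho(\alpha,b)$ uniformly in $b$. In particular,*

$$\kappa(\alpha,\alpha)=(1+o(1))\,\alpha e^{3\alpha},\qquad\kappa(\alpha,\infty)=(1+o(1))\,e^{4\alpha}.$$

**Proof:** Let $b$ be finite and let $\kappa<\rho_*-1$. For large $n$ the tolerance $\tau=n^{-\kappa}$ exceeds $4\delta_n$, and $\tau^22^{d/2}$ is superpolynomial. Theorem 10 gives the lower bound. The case $b=\infty$ follows by letting $b$ grow. The upper bound is Corollary 5.

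As $\alpha\to\infty$ we have $m\to1$ and $1-m\le2e^{-2\alpha m}$. Hence $\alpha(1-m)\to0$, and then $1-m=O(e^{-2\alpha})$. By Lemma 2,

$$\rho(\alpha m,b)\ge(1-O(\alpha e^{-2\alpha}))\,\rho(\alpha,b).$$

The additive constants are absorbed, since $\rho(\alpha,b)\ge\rho(\alpha,0)\ge2\alpha e^{2\alpha}$. □

We note three consequences.

First, let the bound $\alpha(n)$ vary with $n$, and let $b(n)$ be arbitrary. Read-once DNF is efficiently learnable with statistical queries over $(\alpha(n),b(n))$-bounded distributions if and only if $\alpha(n)=O(1)$. Indeed, if $\alpha(n)$ is unbounded, then for every constant $\alpha$ the family contains the hard $(\alpha,0)$-bounded distribution for infinitely many $n$.

Second, take $\alpha=b=\frac13\ln\ln n$ and $\tau=2^{-d/8}$ in Theorem 10. Either the number of queries or the inverse of their tolerance must then be at least $n^{(\ln n)^{1-o(1)}}$.

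Third, over Ising models of width $\lambda$ the exponent is $(2+o(1))\lambda e^{2\lambda}$. All conditional log-odds of such a model lie in $[-2\lambda,2\lambda]$, so $\rho(D)\le\rho(\lambda,0)$. Conversely, the hard $(\lambda,0)$-bounded distribution has width at most $\lambda$.

## 7. Lower bounds for general algorithms

The learner knows $D_\Phi$ and can read every wire of $\Phi$ from an example. So $\Phi$ cannot keep any randomness private, and in particular it cannot simply encrypt a random label. Instead, $\Phi$ will evaluate a pseudorandom function on an encrypted key. The target formula then decrypts the result.

### 7.1. The assumption

An LWE sample (Regev, 2009) with secret $\mathbf v\in\mathbb F_q^d$ is a pair $(\mathbf a,\langle\mathbf a,\mathbf v\rangle+e)$. Here $\mathbf a$ is uniform, and $e$ is a discrete Gaussian with parameter $2\sqrt d$.

**Assumption (subexponential LWE).** *There is a constant $c>1/2$ such that the following holds for every polynomially bounded prime modulus $q(d)$ and all large $d$. No circuit of size $2^{d^c}$ distinguishes LWE samples with a uniform secret from uniform pairs with advantage $2^{-d^c}$.*

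For our choice of $d$, the quantity $2^{d^c}$ is superpolynomial in $n$.

The assumption gives a subexponentially hard one-way function. By Håstad et al. (1999) and Goldreich, Goldwasser, and Micali (1986), there is then a pseudorandom family $F_K:\{0,1\}^r\to\{0,1\}$. It is computed from $(K,\mathbf u)$ by a circuit of size $r^{O(1)}$. Oracle circuits of size $2^{r^{\Omega(1)}}$ distinguish it from a random function with advantage at most $2^{-r^{\Omega(1)}}$. We take $r\ge\ln^2n$ to be a sufficiently large power of $\ln n$, so that the family is secure against circuits of size polynomial in $n$.

The next lemma is leveled homomorphic encryption (Gentry, 2009), in the form developed by Gentry, Sahai, and Waters (2013), Brakerski and Vaikuntanathan (2014), and Alperin-Sheriff and Peikert (2014). We include the construction because we need the exact form of the decryption.

**Lemma 12.** *Assume subexponential LWE, and let $q$ be a prime in $[d^5,2d^5]$. One can draw a key $K$, a vector $\mathbf v\in\mathbb F_q^d$ and a list $\Pi$ of matrices over $\mathbb F_q$ so that the following hold.*

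1) *Every list of this shape determines, in polynomial time, a circuit $\Phi_\Pi:\{0,1\}^r\to\mathbb F_q^d$ of size $(\ln n)^{O(1)}$.*
2) *With probability $1-o(1)$, we have $\chi(\langle\Phi_\Pi(\mathbf u),\mathbf v\rangle)=F_K(\mathbf u)$ for all $\mathbf u$.*
3) *Circuits of size polynomial in $n$ have advantage $o(1)$ in distinguishing $\Pi$ with an oracle for $F_K$ from a uniform list with an oracle for a random function.*

**Proof:** Let $d'=d\lceil\log_2q\rceil$. Let $G$ be the $d\times d'$ matrix that maps the binary digits of a vector to the vector. For a matrix $X$ with $d$ rows, let $[X]$ be its $0/1$ matrix of digits, so that $G[X]=X$.

Secret keys are uniform vectors in $\mathbb F_q^d$ with last coordinate $1$. A $d\times d'$ matrix $X$ *encrypts* the bit $y$ under $\mathbf v$ with noise $E$ if all entries of $\mathbf v^tX-y\,\mathbf v^tG$ have absolute value at most $E$. The matrix $yG$ encrypts $y$ with no noise.

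A *fresh* encryption is $yG+Z$. The first $d-1$ rows of $Z$ are uniform, and its last row is chosen so that $\mathbf v^tZ$ consists of independent LWE errors. Its noise is at most $d$, except with probability $e^{-\Omega(d)}$. By LWE in dimension $d-1$, fresh encryptions of bits that are independent of $\mathbf v$ are indistinguishable from uniform matrices.

We use two operations.

- *Selection.* Let $X$ be a fresh encryption of $y$, and let $X_0,X_1$ encrypt $y_0,y_1$ with noise $E$. Then $X[X_1]+(G-X)[X_0]$ encrypts $yy_1+(1-y)y_0$ with noise $E+dd'$.
- *Extraction.* Let $X$ encrypt $y$ with noise $E$, and let $\mathbf a=X[(0,\dots,0,\lfloor q/2\rfloor)^t]$. Then $\langle\mathbf a,\mathbf v\rangle$ is within $Ed'$ of $y\lfloor q/2\rfloor$. If $Ed'<q/4-1$, then $\chi(\langle\mathbf a,\mathbf v\rangle)=y$, and we say that $\mathbf a$ *represents* $y$ under $\mathbf v$.

Arrange the circuit for $F$ in layers $0,\dots,L$, and draw independent secret keys $\mathbf v_0,\dots,\mathbf v_L$. The list $\Pi$ contains fresh encryptions of the bits of $K$ under $\mathbf v_0$. For each $j\ge1$ it also contains fresh encryptions of the $d'$ digits of $\mathbf v_{j-1}$ under $\mathbf v_j$. Put $\mathbf v=\mathbf v_L$.

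The circuit $\Phi_\Pi$ computes, for each wire in layer $j$, a vector that represents its value under $\mathbf v_j$. In layer $0$ it applies extraction to the encryptions of $K$ and to the matrices $u_iG$.

Consider a gate in layer $j\ge1$ whose inputs are represented by $\mathbf a$ and $\mathbf a'$. Its value is a function of $\langle\mathbf a,\mathbf v_{j-1}\rangle$ and $\langle\mathbf a',\mathbf v_{j-1}\rangle$. A branching program of length $d'$ and width $q^2$ computes this function. It reads the digits of $\mathbf v_{j-1}$ and keeps the two partial sums.

Label the final states by noiseless encryptions of their outputs. Moving backward, label each state by selecting between the labels of its two successors, using the encrypted digit. The label of the initial state encrypts the value of the gate under $\mathbf v_j$ with noise $d(d')^2$. Extraction succeeds because $d(d')^3<q/4-1$. The output of $\Phi_\Pi$ is the vector for the output wire. This proves parts 1 and 2.

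For part 3, replace the encryptions under $\mathbf v_L$ by uniform matrices, then those under $\mathbf v_{L-1}$, and so on. At each step the key in question appears nowhere else, so the change is undetectable by LWE. At the end $\Pi$ is independent of $K$, and $F_K$ may be replaced by a random function. □

### 7.2. Learning from examples

**Theorem 13.** *Assume subexponential LWE. Fix constants $\alpha>1$, $b\ge0$ and $\kappa<\rho(\alpha\,m(\alpha),b)-1$. Consider any polynomial-time learner that uses at most $n^\kappa$ examples. For all large $n$, there are an $(\alpha,b)$-bounded distribution and a monotone read-once DNF on which its expected error is at least $1/2-o(1)$.*

**Proof:** Draw $K,\mathbf v,\Pi$ as in Lemma 12, and let $\Phi=\Phi_\Pi$. Run the learner with the distribution $D_\Phi$ and the target $g_{\mathbf v}$, and test its hypothesis on one more example. We change this experiment twice.

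First, draw all the points from $\tilde D_\Phi$ and label them by $F_K(\mathbf u(\mathbf x))$. By Theorem 9 and part 2 of Lemma 12, the probability of a correct prediction changes by at most $(n^\kappa+1)\delta_n+o(1)=o(1)$.

By Lemma 7, the experiment can now be carried out in polynomial time from $\Pi$ and an oracle for $F_K$. So we may replace $\Pi$ by a uniform list and $F_K$ by a random function. This changes the probability by another $o(1)$.

In the last experiment, the value of $\mathbf u$ at the test point occurs among the examples with probability at most $n^\kappa e^22^{-r}=o(1)$. If it does not occur, the label of the test point is an independent fair bit. Hence the prediction in the original experiment is correct with probability $1/2+o(1)$. Some choice of $K,\mathbf v,\Pi$ gives the theorem. □

In particular, under the assumption, no algorithm learns read-once DNF over $\alpha$-bounded distributions in time $f(\alpha)\,n^{o(\alpha e^{3\alpha})}$, for any function $f$. Since the hard targets are monotone, the same is true of monotone read-$k$ DNF.

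### 7.3. Learning with membership queries

With membership queries, read-once DNF is learnable over every distribution (Angluin, Hellerstein, & Karpinski, 1993). For general DNF the exponent must still be exponential in $\alpha$. As in Angluin and Kharitonov (1995), we add terms that accept malformed inputs. Their construction uses signatures, which are not available here because the learner can sample the distribution. We test the densities of the pools instead.

**Theorem 14.** *Assume subexponential LWE, and let $\alpha$ be a sufficiently large constant. Every polynomial-time algorithm that learns DNF with $s=n^{50\alpha}$ terms over $\alpha$-bounded distributions, with $\epsilon=1/10$, uses at least $s^{e^{3\alpha}/5000}$ examples and membership queries in total.*

**Proof:** Take $b=\alpha$, and draw $K,\mathbf v,\Pi$ and $D_\Phi$ as before. Put $\eta_0=2e^{-3\alpha}$ and $\eta_1=2e^{-\alpha}$.

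Recall that $\alpha(1-m)\to0$ as $\alpha$ grows. By Lemma 7 and the Chernoff bound, a draw from $\tilde D_\Phi$ has the following property except with negligible probability. Every pool of a true wire has at most a fraction $\eta_0$ of zeros, and every pool of a false wire has at most a fraction $\eta_1$ of ones.

*Tests.* Let $l=\lceil3\log_2n\rceil$. For each wire $j$ and each $c\in\{0,1\}$, let $B_{j,c}$ be the disjunction of $\lceil n(2\eta_c)^{-l}\rceil$ random terms. Each term states that $l$ variables, chosen independently and uniformly from pool $j$, all equal $c$. Each test has at most $n^{14\alpha}$ terms.

If at least a fraction $2\eta_c$ of the pool equals $c$, then $B_{j,c}$ accepts with probability at least $1-e^{-n}$. By a union bound, with probability $1-o(1)$ all the tests accept all such assignments. Assume that this happens. Since $2\eta_c\le1/2$, on every $\mathbf x$ at least one of the two tests of each wire accepts.

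Let $V$ accept $\mathbf x$ if both tests of some wire accept, or if the accepting tests give the wires of some gate values that violate the gate. It is a disjunction of conjunctions of at most three tests, and hence a DNF with at most $n^{43\alpha}$ terms.

When $V(\mathbf x)=0$, the tests define a correct computation on some input $\hat{\mathbf u}(\mathbf x)$. The pools of its true wires have less than a fraction $2\eta_0$ of zeros. The pools of its false wires have less than a fraction $2\eta_1$ of ones.

A pool in which at most a fraction $\eta_c$ equals $c$ is accepted by $B_{j,c}$ with probability at most $2n2^{-l}\le2n^{-2}$. So, over the choice of the tests and of $\mathbf x\sim\tilde D_\Phi$,

$$Pr\big(V(\mathbf x)=0\text{ and }\hat{\mathbf u}(\mathbf x)=\mathbf u(\mathbf x)\big)=1-o(1).\tag{3}$$

*The target.* Let $t=\lfloor e^{3\alpha}\ln n/(10p)\rfloor$. For each witness form $n$ terms. Each term consists of $t$ independent uniform variables from the pool of each check. Let $g$ be the disjunction of all these terms. The target is $f=V\vee g$, which has at most $s$ terms.

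Fix any $\mathbf x$ with $V(\mathbf x)=0$, and consider the random choice of the variables of $g$. We use Lemma 8 and part 2 of Lemma 12.

- If $F_K(\hat{\mathbf u}(\mathbf x))=1$, then $n$ of the terms hold independently, each with probability at least $(1-4e^{-3\alpha})^{tp}\ge n^{-1/2}$.
- Otherwise, each of the at most $n^2$ terms holds with probability at most $(4e^{-\alpha})^{t(p-2k)}\le n^{-\alpha e^{3\alpha}/40}$.

Define $\tilde f(\mathbf x)$ to be $1$ if $V(\mathbf x)=1$, and $F_K(\hat{\mathbf u}(\mathbf x))$ otherwise. We have shown that for every fixed $\mathbf x$,

$$Pr\big(f(\mathbf x)\ne\tilde f(\mathbf x)\big)\le n^{-\alpha e^{3\alpha}/50}.\tag{4}$$

*The simulation.* Suppose that the learner uses fewer than $s^{e^{3\alpha}/5000}=n^{\alpha e^{3\alpha}/100}$ examples and queries. Run it with examples from $\tilde D_\Phi$, label everything by $\tilde f$, and test it on one more example.

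This run is independent of the choice of the variables of $g$. By (4) and a union bound, $f$ and $\tilde f$ agree on all its points with probability $1-o(1)$. So it is within distance $o(1)$ of a true run with the target $f$. In a true run the prediction is correct with probability at least $\frac23\cdot\frac9{10}=\frac35$.

On the other hand, the run takes polynomial time given $\Pi$ and an oracle for $F_K$, and it makes at most one oracle call for each example or query. By Lemma 12 we may pass to a uniform list and a random function. By (3) and part 2 of Lemma 7, with probability $1-o(1)$ the label of the test point is then the value of the random function at a new input. So the prediction is correct with probability $1/2+o(1)$, a contradiction. □

## Note

1. Real parameters and sampling probabilities are computed to polynomially many bits, and the rejection sampler of Lemma 7 is stopped after $n$ attempts. The resulting errors are exponentially small in $n$ and affect none of the estimates.
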